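# THE UNSATURATED LIKELIHOOD EQUATIONS OF DETERMINANTAL VARIETIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For an $m\times n$ table of counts $u$, maximum likelihood estimation under a rank constraint asks for a probability matrix $P$ of rank at most $r$ at which

$$L(P)=\prod_{i,j}p_{ij}^{u_{ij}}$$

is largest. The standard algebraic method for finding the critical points of $L$ ends with an expensive saturation. Merberg [9] left this step out to bound the number of critical points for two models. We ask what the method computes without it.

We answer this for generic data and all $r<m\le n$, with the entries of $P$ normalized to sum to 1. If $r\le 2$ or $m\le 4$, the method counts exactly the critical points of all ranks up to $r$. In every other case it also finds spurious solutions with zero entries, and there are infinitely many unless $m=n=5$.

## 2. Maximum Likelihood Degree Without Saturation

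Fix $1\le r<m\le n$. A subscript $+$ denotes summation over an index. Let $V_r$ be the variety of complex $m\times n$ matrices of rank at most $r$, and let $W_r=V_r\cap\{p_{++}=1\}$. A *critical point of rank $k$* is a critical point of $\log L$ on the manifold of matrices of rank exactly $k$ whose entries are nonzero and sum to 1. Their number for generic complex $u$ is the ML degree, which we denote by $\mathrm{ML}_k$.

We recall the algorithm of Hoşten, Khetan and Sturmfels ([6, Algorithm 6], [4, Algorithm 2.2.9]). It computes the module $M$ of matrices $\phi$ with entries in $\mathbb C[W_r]$ such that

$$\sum_{i,j}p_{ij}\phi_{ij}=0\quad\text{and}\quad\sum_{i,j}p_{ij}\phi_{ij}\frac{\partial \Delta}{\partial p_{ij}}=0$$

for every $(r+1)\times(r+1)$ minor $\Delta$. It forms the ideal $I'_u$ generated by the functions $\sum u_{ij}\phi_{ij}$ with $\phi\in M$. Finally, it saturates this ideal with respect to the coordinate hyperplanes and the singular locus. The algorithm is usually stated in homogeneous coordinates. Setting $p_{++}=1$ commutes with forming $M$, and Remark 1 shows why this normalization is needed.

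Let $X_u\subseteq W_r$ be the scheme defined by $I'_u$. The count obtained without saturation is

$$N(u)=\dim_{\mathbb C}\mathbb C[W_r]/I'_u.$$

For $(r,m,n)=(2,3,5)$ and $(2,3,6)$, the bounds reported in [9] are 59 and 123. The ML degrees are 58 and 122 [5], and in general $\mathrm{ML}_2=2^{n+1}-6$ when $m=3$ [10]. A cheaper substitute for saturation is suggested in [6], without a guarantee of correctness.

The closest theoretical work concerns arrangements. An arrangement of hypersurfaces is called *gentle* in [7] if the analogous ideal, with the data as variables, needs no saturation. Tame hyperplane arrangements are gentle ([2], [7, Theorem 4.3]). To our knowledge, $X_u$ has not been determined for determinantal varieties of rank at least 2.

**Theorem 1.** *Let $1\le r<m\le n$, and let $u$ be generic.*

(1) *If $r\le2$ or $m\le4$, then $X_u$ is reduced and consists of the critical points of ranks $1,\dots,r$. Thus $N(u)=\mathrm{ML}_1+\dots+\mathrm{ML}_r$.*

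(2) *If $r\ge3$ and $m=n=5$, then $\mathrm{ML}_1+\dots+\mathrm{ML}_r+3600\le N(u)<\infty$.*

(3) *If $r\ge3$, $m\ge5$ and $n\ge6$, then $N(u)=\infty$. More precisely, with $\kappa=\min(r,m-2)$,*

$$\dim X_u\ \ge\ (\kappa-2)(m+n-\kappa-6)-1\ \ge\ 1.$$

The ML degrees in [5] and [10] give the following values.

| $(r,m,n)$ | $N(u)$ for generic $u$ |
|---|---|
| $(2,3,5)$ | $1+58=59$ |
| $(2,3,6)$ | $1+122=123$ |
| $(2,3,n)$ | $2^{n+1}-5$ |
| $(3,4,4)$ | $1+191+191=383$ |
| $(3,5,6)$ | $\infty$ |

The failure in (3) can be large. For singular $n\times n$ matrices with $n\ge6$, the model has dimension $n^2-2$, and $X_u$ has dimension at least $(n-4)^2-1$.

In case (1), we can also treat data that are not generic.

**Theorem 2.** *Suppose that $r\le2$ or $m\le4$, and let $u$ have positive entries. Then*

$$\mathrm{ML}_1+\dots+\mathrm{ML}_r\le N(u)<\infty.$$

*If $r=2$ and $u$ has rank $m$, then $N(u)=\mathrm{ML}_2+1$.*

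So the ML degree in rank 2 can be computed exactly with neither saturation nor random data. When $m=n$, one may use any 100 Swiss Francs table [9, 11] with diagonal entries $s>0$ and other entries $t>0$, provided $s\ne t$.

## 3. Solutions With Nonzero Entries

As in [1, Section 7] and [7], we interpret the equations through logarithmic vector fields. Let $\theta$ be a matrix of regular functions on an open subset of $W_r$. We call $\theta$ *tangent* if $\sum\theta_{ij}\,\partial\Delta/\partial p_{ij}=0$ for all the minors $\Delta$. We call a matrix $\phi$ of regular functions *logarithmic* if the entrywise product $\phi\circ P$ is tangent. We write $\mathbf 1$ for a vector of ones and $E$ for the $m\times n$ matrix of ones.

**Lemma 1.**

(1) *The matrix $\theta$ is tangent if and only if $x^T\theta(P)y=0$ for every $P$ in its domain and all $x,y$ with $x^TP=0$ and $Py=0$.*

(2) *Near any point of $W_r$, the ideal $I'_u$ is generated by the functions*

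$$\sum_{i,j}(u_{ij}-u_{++}p_{ij})\phi_{ij},\tag{1}$$

*where $\phi$ is logarithmic near that point.*

*Proof.* At a matrix of rank $r$, the gradients of the minors span the same space as the matrices $xy^T$. Such matrices are dense, so it remains to prove necessity at a matrix $P$ of lower rank. For nonzero $x,y$, the matrices annihilated by both form a copy of $\mathbb C^{(m-1)\times(n-1)}$. Since $r\le m-1$, the matrix $P$ is a limit of rank $r$ matrices in this space, which we can rescale to lie in $W_r$. The first statement follows by continuity.

For the second, kernels commute with localization, and $E$ is logarithmic. Thus the local sections of $M$ are the matrices $\phi-(\sum p_{ij}\phi_{ij})E$ with $\phi$ logarithmic. $\square$

In particular, $AP$ and $PB$ are tangent for all square matrices $A,B$ of regular functions. Hence every constant matrix $(\rho_i+\gamma_j)$ is logarithmic, which gives the following.

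**Corollary 1.** *If $P\in X_u$, then $u_{++}P$ has the same row and column sums as $u$.*

Let $\mathcal X\subseteq W_r\times\mathbb C^{m\times n}$ be the scheme defined by the functions (1), with $u$ as a variable. Let $\mathcal X^\circ$ be its open part where $P$ has no zero entry. For such $P$, put

$$G=(u_{ij}/p_{ij}-u_{++}).$$

By Lagrange multipliers, as in [5, 8], $P$ is a critical point of its own rank exactly when

$$PG^T=0,\qquad G^TP=0.\tag{2}$$

**Proposition 1.** *The points of $\mathcal X^\circ$ are the solutions of (2). The scheme $\mathcal X^\circ$ is smooth of dimension $mn$ wherever $\operatorname{rank}P=r$ or $\operatorname{rank}P+\operatorname{rank}G=m$. For generic $u$, its fiber consists of $\mathrm{ML}_1+\dots+\mathrm{ML}_r$ reduced points.*

*Proof.* When $P$ has no zero entry, the generators (1) are the functions $\sum G_{ij}\theta_{ij}$ with $\theta$ tangent. Taking $\theta=AP$ and $\theta=PB$ shows that the equations (2) belong to the ideal. Conversely, (2) says that $G$ is a sum of matrices $xy^T$ as in Lemma 1, so it implies that all generators vanish. Thus the scheme $\mathcal Y$ defined by (2) contains $\mathcal X^\circ$ and has the same points. The two agree wherever $\mathcal Y$ is smooth.

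On $\mathcal Y$ we may replace $u$ by the coordinates $G$ and $\nu=u_{++}$, since $u=P\circ(G+\nu E)$. Over the matrices of rank $k$, the solutions of (2) form a vector bundle $\mathcal Y_k$ of total dimension

$$\big(k(m+n-k)-1\big)+(m-k)(n-k)+1=mn.$$

For $k=r$ this proves smoothness.

Suppose that $P$ and $G$ have ranks $k$ and $m-k$. After dual changes of bases,

$$P=\begin{pmatrix}I_k&0&0\\0&0&0\end{pmatrix},\qquad G=\begin{pmatrix}0&0&0\\0&I_{m-k}&0\end{pmatrix}.$$

In these blocks, the linearization of (2) says that $\dot G_{11},\dot G_{13},\dot P_{22},\dot P_{23}$ vanish, that $\dot P_{12}=-\dot G_{21}^T$, and that $\dot P_{21}=-\dot G_{12}^T$. These are $mn$ independent conditions on $2mn+1$ variables. They are satisfied by $(\dot P,\dot G)=(P,0)$, so the normalization of $P$ gives one more. The tangent space therefore has dimension at most $mn$, and $\mathcal Y$ is smooth there.

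The subset of $\mathcal Y_k$ where $\operatorname{rank}G<m-k$ has dimension less than $mn$, so it misses a generic fiber. By generic smoothness that fiber is reduced, and by definition it has $\mathrm{ML}_k$ points in $\mathcal Y_k$. $\square$

**Remark 1.** For $r\ge2$, the homogeneous equations have solutions on $p_{++}=0$ for every $u$. Let $P=ab^T$, where $a,b$ are nonzero and $a_+=b_+=a_m=b_n=0$. Let $\phi$ belong to the homogeneous version of $M$, for which Lemma 1(1) has the same proof.

Apply that lemma to $P+\varepsilon e_mw^T$, where $w_n\ne0$, with $x=\mathbf 1-e_m$ and $y=\mathbf 1-(w_+/w_n)e_n$. It shows that the first $m-1$ rows contribute zero to the relation $\sum p_{ij}\phi_{ij}=0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\sum_j w_j\phi_{mj}(P)=0$. So the last row of $\phi(P)$ vanishes, and likewise the last column. The lemma also gives $\phi_{ij}=\phi_{in}+\phi_{mj}-\phi_{mn}$ at rank one matrices without zero entries, and hence at $P$ by continuity. Thus $\phi(P)=0$.

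## 4. Excluding Zero Entries

Let $\mathcal U$ be the Zariski open set of complex tables in which no nonempty set of entries has sum zero. It contains every positive table.

We adapt a residue argument familiar from hyperplane arrangements (see [2]). Let $Z$ be a nonempty set of positions of zero entries of $P^0\in W_r$. An *Euler field* at $P^0$ is a tangent matrix $\theta$, defined near $P^0$ and vanishing there, with $\theta_{ij}=p_{ij}$ on such a set $Z$ and $\theta_{ij}=0$ at the other zeros of $P^0$. Then $\theta=\phi\circ P$, where $\phi$ is regular and $\phi(P^0)$ is the indicator of $Z$. The function (1) takes the value $\sum_Zu_{ij}$ at $P^0$. Hence, for $u\in\mathcal U$, no point of $X_u$ has an Euler field.

**Lemma 2.** *If $u\in\mathcal U$, and $P^0\in X_u$ has rank at most $2$ or rank $m-1$, then $P^0$ has no zero entry.*

*Proof.* By Corollary 1, $P^0$ has no zero row or column. This settles rank 1. In the other cases we suppose that $P^0$ has a zero entry and construct an Euler field.

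Let $P^0$ have rank 2. Taking the Schur complement of an invertible $2\times2$ submatrix, we can write, near $P^0$,

$$p_{ij}=\rho_i\gamma_j(s_i-t_j)+S_{ij}.$$

Here all the functions are regular, $S$ has rank at most $r-2$, and $S(P^0)=0$. Since no row or column of $P^0$ vanishes, a generic basis in the factorization of the rank 2 part makes $\rho_i$ and $\gamma_j$ units. With a superscript $0$ denoting values at $P^0$, put

$$\theta_{ij}=\rho_i\gamma_j\big((s_i-s_i^0)-(t_j-t_j^0)\big)+S_{ij}.$$

Then $P+\varepsilon\theta$ is a matrix of rank at most 2 plus $(1+\varepsilon)S$, so $\theta$ is tangent. It vanishes at $P^0$. If $p^0_{ij}=0$, then $s_i^0=t_j^0$, so $\theta_{ij}=p_{ij}$.

Now let $P^0$ have rank $m-1$, so that $r=m-1$. Near $P^0$, the left kernel of $P$ is spanned by a regular vector $\lambda$. Let $I$ be the support of $\lambda^0$, and let $J$ be the set of columns of $P^0$ that vanish in all rows of $I$. For $j\notin J$, choose $i(j)\in I$ with $p^0_{i(j)j}\ne0$. All unspecified entries of $\theta$ below are zero.

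If $J$ is empty, choose a zero position $(i,j)$ and put

$$\theta_{ij}=p_{ij},\qquad \theta_{i(j)j}=-\lambda_ip_{ij}/\lambda_{i(j)}.$$

Then $\lambda^T\theta=0$. If $J$ is not empty, let $\mu$ be $\lambda$ with its entries in $I$ replaced by zero, and put

$$\theta_{ij}=p_{ij}\ \text{ on } I\times J,\qquad \theta_{i(j)j}=-(\mu^TP)_j/\lambda_{i(j)}\ \text{ for } j\notin J.$$

Then $\mu^0=0$ and $\lambda^T\theta=-\mu^TP$. In both cases $\theta$ is tangent by Lemma 1, and it is an Euler field. $\square$

If $r\le2$ or $m\le4$, Lemma 2 covers every rank that occurs. Together with Proposition 1, it proves Theorem 1(1). For Theorem 2, we must also show that solutions cannot escape to infinity.

**Lemma 3.** *If $r\le2$ or $m\le4$, the projection from $\mathcal X$ to the space of tables is a finite morphism over $\mathcal U$.*

*Proof.* The projection is affine, so it suffices to prove that it is proper, which can be checked in the classical topology. Suppose that $(P,u)$ runs through a sequence in $\mathcal X$ with $u\to u^*\in\mathcal U$ and $P\to\infty$. We may assume that $u_{++}=1$ and that the rank of $P$ is constant. Let $v=P\mathbf 1$ and $w=P^T\mathbf 1$, which are the margins of $u$. By Lemma 2 and (2), we have $Gw=0$ and $v^TG=0$.

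First let $P$ have rank at most 2. The columns of $P-vw^T$ lie in the column space of $P$ and have sum zero, so this matrix has rank at most 1. As in [9, 11], write $p_{ij}=v_iw_j(1+a_ib_j)$. The equations $Gw=0$ and $v^TG=0$ say that

$$F_{ij}=u_{ij}\,\frac{a_ib_j}{1+a_ib_j}$$

has zero row and column sums. Consequently

$$\sum_{I\times J}F_{ij}=\sum_{I^c\times J^c}F_{ij}\tag{3}$$

for all sets $I$ of rows and $J$ of columns.

Scale so that $\max|a_i|=\max|b_j|=R$, where $R\to\infty$. There is an interval $(\ell,\ell')\subseteq[1/R,R]$ with $\ell'/\ell\ge R^{2/(m+n)}$ that contains none of the numbers $|a_i|$ and $1/|b_j|$. Put

$$I=\{i:|a_i|\ge\ell'\},\qquad J=\{j:|b_j|\ge1/\ell\}.$$

These sets are nonempty, and along a subsequence they are constant. We have $a_ib_j\to\infty$ on $I\times J$ and $a_ib_j\to0$ on $I^c\times J^c$. So (3) gives $\sum_{I\times J}u^*_{ij}=0$, a contradiction.

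It remains to treat $m=4$ and $\operatorname{rank}P=3$. We use the duality of Draisma and Rodriguez [3], which we check directly because $u$ need not be generic. Let $D_v,D_w$ be the diagonal matrices of the margins, and put

$$Q=D_v(G+E)D_w,\qquad\text{so that}\qquad p_{ij}q_{ij}=u_{ij}v_iw_j.$$

Then $q_{++}=1$, and $Q$ has rank at most 2 because $G$ has rank at most 1. The matrix $(u_{ij}/q_{ij}-1)$ is $G'=D_v^{-1}PD_w^{-1}-E$, and

$$QG'^T=D_v\big((G+E)P^TD_v^{-1}-(G+E)w\mathbf 1^T\big)=D_v(\mathbf 1\mathbf 1^T-\mathbf 1\mathbf 1^T)=0.$$

Similarly $G'^TQ=0$, so $Q$ is a solution for $r=2$. By the first case, a subsequence of the $Q$ converges to a solution for $u^*$. This limit has no zero entry, by Lemma 2. Hence $P$ is bounded along the subsequence, a contradiction. $\square$

*Proof of Theorem 2.* The length of the fibers of a finite morphism is upper semicontinuous. So the inequalities follow from Lemma 3 and Theorem 1(1).

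Let $r=2$, and let $u\in\mathcal U$ have rank $m$, scaled so that $u_{++}=1$. At the rank one solution $P=vw^T$, the matrix $G=D_v^{-1}(u-P)D_w^{-1}$ has rank $m-1$. By Lemma 2 and Proposition 1, $\mathcal X$ is therefore smooth of pure dimension $mn$ over the tables of rank $m$ in $\mathcal U$. A finite morphism between smooth varieties of the same pure dimension is flat. Thus $N(u)$ is constant on this irreducible open set. $\square$

## 5. Constructing Spurious Solutions

From now on, $r\ge3$ and $m\ge5$. We begin with an example:

$$u=\begin{pmatrix}1&1&1&1&1\\1&1&1&1&1\\1&1&1&1&25\\1&1&1&13&1\\1&1&25&1&1\end{pmatrix},\qquad P=\frac1{85}\begin{pmatrix}0&0&0&0&5\\0&0&0&0&5\\0&0&7&7&15\\0&0&7&7&3\\5&5&15&3&1\end{pmatrix}.\tag{4}$$

This probability matrix has rank 3 and likelihood zero. The next lemma, applied to $u/85$, shows that it satisfies every equation in $I'_u$.

**Lemma 4.** *Let $u_{++}=1$, and suppose that*

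$$P=\begin{pmatrix}B&c\\d^T&u_{mn}\end{pmatrix}$$

*has the same row and column sums as $u$. Assume that*

(1) *$B$ has rank at most $r-2$, and its zero entries are exactly those in its first two rows and first two columns,*

(2) *the numbers $c_i$, $d_j$, $g_i=u_{in}/c_i-1$ and $h_j=u_{mj}/d_j-1$ are nonzero for $i<m$ and $j<n$, and*

(3) *$g^TB=0$ and $Bh=0$.*

*Then $P\in X_u$.*

*Proof.* Clearly $P\in W_r$. The sums of the last column and row give $g^Tc=0$ and $d^Th=0$. So $(g,0)$ lies in the left kernel of $P$, and $\hat h=(h,0)$ lies in the right kernel. These kernels also contain, respectively,

$$x=e_2-\frac{c_2}{c_1}e_1,\qquad y=e_2-\frac{d_2}{d_1}e_1.$$

Let $\phi$ be logarithmic near $P$, and put $f=\phi(P)$. We must show that

$$\sum_{i,j}(u_{ij}-p_{ij})f_{ij}=0.\tag{5}$$

Subtracting a constant matrix $(\rho_i+\gamma_j)$ from $\phi$ does not change this sum. We may therefore assume that the second row and second column of $f$ are zero. Extend $\phi$ to be homogeneous of degree zero. We apply Lemma 1(1) along three curves through $P$.

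First, add $\varepsilon$ times column $n$ to a column $j<n$. The new matrix has kernel vectors $x$ and $\hat h-\varepsilon h_je_n$, which give

$$\varepsilon c_2h_j(\phi_{2j}-\phi_{2n}-\phi_{1j}+\phi_{1n})=0.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we find $f_{1j}=f_{1n}$ for all $j$. Since $f_{12}=0$, the first row of $f$ is zero. By symmetry, so is the first column.

Next, for $3\le i<m$ and $3\le j<n$, add $\varepsilon$ times row $i$ to row 2, and then $\varepsilon$ times column $j$ to column 2. The kernel vectors $x-\varepsilon e_i$ and $y-\varepsilon e_j$ are supported on rows $1,2,i$ and columns $1,2,j$. The corresponding submatrix is

$$p_{ij}\begin{pmatrix}0&0&0\\0&\varepsilon^2&\varepsilon\\0&\varepsilon&1\end{pmatrix}.$$

Thus $\varepsilon^2p_{ij}(\phi_{22}-\phi_{2j}-\phi_{i2}+\phi_{ij})=0$, and so $f_{ij}=0$. We have now shown that $f$ vanishes outside the last row and column.

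Finally, add $\varepsilon$ times row $m$ to row 2. The kernel vectors $x-\varepsilon e_m$ and $\hat h$ give

$$\varepsilon\sum_{j<n}d_jh_j(\phi_{2j}-\phi_{mj})=0.$$

Since $d_jh_j=u_{mj}-p_{mj}$, the terms of (5) with $i=m$ and $j<n$ sum to zero. By symmetry, so do those with $i<m$ and $j=n$. The remaining term vanishes because $p_{mn}=u_{mn}$. $\square$

**Proposition 2.** *Let $u$ be generic and $\kappa=\min(r,m-2)$. The matrices in Lemma 4 form a nonempty set of dimension at least $(\kappa-2)(m+n-\kappa-6)-1$. If $m=n=5$, there are at least four of them.*

*Proof.* Let $\sigma=\sum_{i<m,\,j<n}u_{ij}$. We first choose the vector $\alpha=(0,0,\alpha_3,\dots,\alpha_{m-1})$ of row sums of $B$. Put $c_i=u_{i+}-\alpha_i$ and $g_i=u_{in}/c_i-1$. Call $\alpha$ *admissible* if

$$\sum_i\alpha_i=\sigma,\qquad\sum_ig_i\alpha_i=0,\tag{6}$$

and if all the $c_i$, all the $g_i$, and $\alpha_3,\dots,\alpha_{m-1}$ are nonzero. For $i=1,2$, the conditions on $c_i$ and $g_i$ hold for generic $u$.

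The quantities $\sigma$, $u_{i+}$ and $u_{in}$, for $3\le i<m$, can be prescribed independently. So any nonzero $\alpha_i,c_i,g_i$ in this range with $\sum g_i\alpha_i=0$ arise from an admissible vector for some table. The gradient of the second equation in (6) has entries $g_i+\alpha_i(1+g_i)/c_i$. Taking $g_3\ne-1$ and varying $c_3$, we can make it independent of the gradient of the first. By the implicit function theorem, there is an $(m-5)$-dimensional family of admissible vectors for all $u$ in a classical open set. Since this is a constructible condition on $u$, it holds generically.

When $m=5$, the system (6) reduces to a quadratic in $\alpha_3$. For the table in (4), before division by 85, it has the two admissible solutions $(\alpha_3,\alpha_4)=(14,14)$ and $(116/9,136/9)$. It therefore has two for generic $u$.

In the same way, choose an admissible vector $\beta$ of column sums, which determines $d$ and $h$. Put

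$$B=\frac{\alpha\beta^T}{\sigma}+C,$$

where $C$ vanishes in the first two rows and columns, has rank at most $\kappa-3$, and satisfies

$$\mathbf 1^TC=g^TC=0,\qquad C\mathbf 1=Ch=0.$$

These linear conditions define a copy of $\mathbb C^{(m-5)\times(n-5)}$. Hence $C$ ranges over an irreducible cone of dimension $(\kappa-3)(m+n-\kappa-7)$. For $C$ near zero, the resulting $P$ satisfies all the hypotheses of Lemma 4. As $P$ determines $\alpha,\beta,C$, we obtain a family of dimension

$$(m-5)+(n-5)+(\kappa-3)(m+n-\kappa-7)=(\kappa-2)(m+n-\kappa-6)-1.\qquad\square$$

This proves Theorem 1(3). When $m=n=5$, there are $5\cdot\binom42=30$ ways to choose which row plays the role of the last and which pair plays the role of the first two. The same holds for the columns. The resulting 900 zero patterns are distinct, and each gives at least four solutions. With Proposition 1, this proves the lower bound in Theorem 1(2).

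## 6. The $5\times5$ Case

It remains to show that $X_u$ is finite when $m=n=5$ and $u$ is generic. By Proposition 1 and Lemma 2, we need only consider solutions $P^0$ of rank 3 with a zero entry.

Write $p^0_{ij}=\langle x_i,y_j\rangle$, and regard the $x_i$ as points and the $y_j$ as lines in $\mathbb P^2$. The points are not all collinear, the lines are not all concurrent, and zeros correspond to incidences. Call a point or line *repeated* if it comes from more than one index, and *active* if it takes part in an incidence. The active points and lines, with their labels, form the *core* of $P^0$.

**Lemma 5.** *For generic $u$, such a solution has the following properties.*

(1) *Every active point lies on a repeated line or on at least three distinct lines, and dually.*

(2) *No component of the incidence graph of the distinct active points and lines is a star. (A single edge counts as a star.)*

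(3) *No permutation of rows and columns makes $P^0$ block diagonal.*

*Proof.* (1) Otherwise the zeros of some row $i$ lie in a nonempty set $J$ of linearly independent columns. Fix $j\in J$. Near $P^0$ there is a regular vector $\lambda$ with $(\lambda^TP)_l=\delta_{jl}$ for $l\in J$. Then $p_{ij}e_i\lambda^TP$ is an Euler field.

(2) By symmetry, suppose that the center of the star is a point. Let $I$ be the rows giving this point, and let $J$ be the columns giving lines through it. These rows and columns have no zeros outside $I\times J$. Choose $a\in I$ and $b\notin J$, and put

$$\theta=\sum_{j\in J}\frac{p_{aj}}{p_{ab}}\,Pe_be_j^T+\sum_{i\in I}e_i\Big(e_i-\frac{p_{ib}}{p_{ab}}e_a\Big)^TP.$$

This matrix is tangent and vanishes at $P^0$. It equals $p_{ij}$ on $I\times J$ and is zero on $I^c\times J^c$. So it is an Euler field.

(3) Otherwise Corollary 1 would equate a proper partial sum of the row sums of $u$ with one of its column sums. $\square$

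**Lemma 6.** *The cores allowed by Lemma 5 lie in finitely many orbits of $\mathrm{PGL}_3$.*

*Proof.* Up to duality, there are three cases.

*Five distinct points.* Each active line contains at least three of the points, so there are at most two active lines. By (2) there are exactly two. Each contains their intersection and two other points, and such configurations form one orbit up to labeling.

*Four distinct points and four distinct lines.* There is one repeated point $\xi$ and one repeated line $\eta$. At most one point lies on three lines. So by (1), a line other than $\eta$ contains at most two of the points, and if it is active it passes through $\xi$. Dually, every active point other than $\xi$ lies on $\eta$. By (2), both $\xi$ and $\eta$ are active.

If $\xi\notin\eta$, then (1) forces $\xi$ to lie on the other three lines and $\eta$ to contain the other three points. This contradicts (3). So the core consists of the flag $\xi\in\eta$, at most two more points on $\eta$, and at most two more lines through $\xi$. The stabilizer of the flag acts on these points and lines by two independent affine groups, so there are finitely many orbits.

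*Three distinct lines and at most four distinct points.* The lines form a triangle. Every active point lies on a repeated side, and at most two sides are repeated. If no side contains two points that are not vertices, then the torus fixing the triangle leaves only finitely many orbits.

Otherwise, let $\eta$ be a side containing two such points. By (2), some vertex $\xi=\eta\cap\eta'$ is also one of the points. The fourth point $\zeta$ is not on $\eta$, and exactly one of the four is repeated. If the third side were active, it would contain only $\zeta$, which would be the repeated point by (1). Then $\eta'$ would also contain $\zeta$, again by (1), contradicting (3). So the core consists of $\eta$, $\eta'$, $\xi$, two more points on $\eta$, and possibly one more on $\eta'$. These configurations form finitely many orbits. $\square$

Now fix the active indices and the orbit of the core. Let $\Gamma$ be the algebraic group generated by scaling rows and columns, adding a multiple of another row to an inactive row, and doing the same for columns.

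All the corresponding matrices lie in one orbit of $\Gamma$. Indeed, for any two of them, a change of basis in $\mathbb C^3$ and a scaling make the active vectors agree. Modulo the span of the active $x_i$, the inactive $x_i$ of each matrix span the quotient, so the two lists differ by an invertible transformation. The same holds for the $y_j$.

Let $\Sigma$ be the set of matrices of $W_r$ in this orbit that have no zeros in the inactive rows and columns. Near a point $P\in\Sigma$, every vector field coming from the Lie algebra of $\Gamma$ has the form $\phi\circ P$ with $\phi$ logarithmic. Hence the matrices $\phi(P)\circ P$, for $\phi\in M$, span a space containing the tangent space of $\Sigma$. The condition $P\in X_u$ thus imposes at least $\dim\Sigma$ independent linear equations on $u$.

It follows that the pairs $(P,u)\in\mathcal X$ with $P\in\Sigma$ form a set of dimension at most 25, whose fiber over a generic $u$ is finite. By Lemma 6 there are only finitely many sets $\Sigma$, and this completes the proof of Theorem 1.

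We have not determined the exact value of $N(u)$ in Theorem 1(2), or whether the dimension bound in Theorem 1(3) is attained.
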